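# A Short Proof of the Three-Group Lower Bound for Replicated Feedforward Neural Nets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of the Phatak–Koren lower bound on redundancy. The bound concerns a feedforward classifier that is protected by replicating its hidden units. If the disconnection of some link into an output unit of the original net causes a classification error, then at least three groups of hidden units are needed to tolerate all single stuck-at faults.

The original proof estimates a ratio in six sign cases. The proof presented here rests on one cancellation: with two groups, reversing one copy of a weight has the same effect as disconnecting both copies. It retains the full generality of the theorem. Under the same hypothesis, the argument also shows that $t$ simultaneous faults require at least $2t+1$ groups.

## I Introduction

A neural net built in hardware may have to keep classifying correctly after a component fails. Digital systems obtain such protection from triplication and a majority vote [1, 2]. Since the units of a net already sum many inputs, it is natural to ask whether summation can mask a fault with fewer copies.

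The fault tolerance of feedforward nets has been approached in several ways. Sequin and Clay [3] injected faults during training, and Neti et al. [4] imposed fault tolerance as a constraint on the weights. Phatak and Koren [5, 6] replicated the hidden units of a trained net and let the output units sum the copies. Their main result [6, Theorem 1] is that this scheme needs at least three groups whenever an output unit depends critically on one of its links. Tchernev et al. [7] later compared replication with training for fault tolerance. El Mhamdi and Guerraoui [8] bounded the output error caused by failed units and links. Raviv et al. [9] studied threshold units with $\pm1$ inputs. They counted one negated input as two erased inputs, as is customary in coding theory, and showed that replication multiplies the $\ell_1$ distance to the decision hyperplane by the number of copies.

The only earlier proof of the three-group bound known to me is that of [6]; comparisons below refer to the full report rather than its abridged journal version. That proof divides into six cases, according to the range of the sigmoid, the sign of the weight and the direction of the error. In each case it compares the contribution of a faulty group with that of a working group. This paper replaces those comparisons by a single identity. The theorem and the choice of a sign reversal as the test fault are due to Phatak and Koren, and the cancellation is an instance of the error-versus-erasure principle mentioned above. The contribution here is the simpler proof, which uses no earlier result.

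Section II fixes the topology and the fault model, and Section III recalls the replication procedure. The bound is proved in Section IV. Section V treats multiple faults and shows that the bound can be attained. The last section concludes the paper.

## II Net Topology and Fault Model

The setting is that of [6].

**(a) Topology :** The net is feedforward, with real inputs and weights, and may have any depth and any layer-skipping links. Output units feed no other unit. An output unit that receives signals $x_j$ over links of weights $w_j$ forms

$$resultant\_input=\sum_j w_jx_j-bias. \tag{1}$$

Its logical level is "**1**" if this number is positive and "**0**" if it is negative. Any fixed convention may be adopted at zero.

For a given output unit and training pattern, a resultant input is called *correct* if it yields the target level, and *wrong* otherwise. The correct values form a half-line with endpoint 0. Hence a positive multiple of a wrong value is wrong, and a value lying between two correct values is correct.

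**(b) Fault Model :** A single fault holds one weight at $0$, $+W$ or $-W$, or one bias at $+W$ or $-W$. The constant $W$ is at least the magnitude of every trained weight. (In [6] it is also large enough to saturate a unit, which the lower bound does not require.) A net is *completely fault tolerant* if every output has its target level on every training pattern under every single fault.

## III The Replication Procedure

The procedure of [6] starts from a *seed* net that classifies the training set correctly. The net with $g$ *groups* contains $g$ copies of the hidden units and of all links, including any direct links from inputs to outputs. The input and output units are shared, and each output bias is multiplied by $g$.

All copies of a link carry the same signal, so each output unit receives $g$ times its resultant input in the seed. A fault on a link into an output unit changes that link's term in (1) and no other term.

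## IV A Short Proof of the Lower Bound

A link into an output unit of the seed is *essential* if setting its weight to 0 makes that unit err on some training pattern.

**Theorem 1 (Phatak and Koren) :** *If the seed has an essential link into an output unit, then the replicated net can be completely fault tolerant only if it has at least 3 groups.*

**Proof :** One group fails by hypothesis, so consider two. Take a pattern on which disconnecting the link causes an error. Write the unit's resultant input in the seed as $wx+r$, where $w$ is the weight of the link and $x$ is its signal. Then $r$ is wrong.

If one of the two copies of the link has its weight changed to $v$, the unit receives

$$R(v)=(w+v)\,x+2r. \tag{2}$$

Thus $R(-w)=2r$ is wrong. Since $R$ is affine and $|w|\le W$, this value lies between $R(-W)$ and $R(+W)$, so these cannot both be correct. One of the two stuck-at $\pm W$ faults is therefore not tolerated. **Q. E. D.**

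The proof never examines the signs of $w$, $x$ or $r$, so the six cases of [6] do not arise. No ratio has to be estimated either, because the two copies cancel exactly. The proof in [6] stops at the fault $w\to-w$, which is one of the listed stuck-at faults only when $|w|=W$. If arbitrary sign reversals are admitted as faults, the proof above already ends at $R(-w)=2r$. Its last two sentences supply the passage to the listed faults.

The rest of the net enters only through the two real numbers $x$ and $r$. The topology, the task and the hidden activation functions are therefore arbitrary. The output activation enters only through the sign rule of Section II. This covers the symmetric and asymmetric sigmoids, as well as the extension to monotonic activations noted in [6], with a nonzero switching point counted as part of the bias.

## V Multiple Faults and Attainability

The same cancellation gives a more general bound. The weight of an essential link is nonzero, since the seed is correct before the link is disconnected and wrong afterwards.

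**Theorem 2 :** *Let the seed have an essential link of weight $w$ into an output unit, and let $t\ge1$ be an integer. If the net with $g$ groups tolerates every combination of at most $t$ stuck-at faults, then*

$$g>t\left(1+\frac{W}{|w|}\right). \tag{3}$$

*In particular, $g\ge 2t+1$.*

**Proof :** Take $x$ and $r$ as before. If $g\le t$, disconnecting all copies of the link gives the wrong value $gr$. Hence $g>t$. When $t$ copies have their weights changed to $v$, the unit receives

$$R(v)=\bigl(tv+(g-t)w\bigr)x+gr. \tag{4}$$

At $v_0=-(g-t)w/t$ this equals $gr$, which is wrong. By assumption $R(-W)$ and $R(+W)$ are correct, and hence so is $R(v)$ for all $|v|\le W$. It follows that $|v_0|>W$, which is (3). The last claim follows from $|w|\le W$. **Q. E. D.**

For $t=1$, inequality (3) shows that three groups can suffice only if every essential link into an output unit has $|w|>W/2$. The following example shows that they sometimes do suffice, so the constant in Theorem 1 cannot be raised.

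**Example :** Let the seed have one input $\xi=\pm1$, one hidden unit and one output unit, with target "**1**" exactly when $\xi=1$. Use the sigmoid $f(z)=2/(1+e^{-z})-1$. Let both weights be 10, the hidden bias 0, the output bias 1, and $W=10$. The resultant input is $10f(10\xi)-1$, and $f(10)>0.99$, so the seed is correct. Disconnecting the output link leaves $-1$, which is wrong for $\xi=1$. That link is thus essential.

Now take three groups, so that the output bias is 3. A working group contributes a term with the sign of $\xi$ and magnitude above 9.9. A faulty group contributes at most 10 in magnitude. A fault within a group therefore leaves a margin above $19.8-10-3>0$, and a fault on the output bias leaves a margin above $29.7-10>0$. Every single fault is tolerated.

## VI Conclusion

The three-group bound was derived from the observation that two copies of a link cancel when one of them is reversed. A duplicated net thus inherits the error that its seed makes when an essential link is disconnected. The same observation yields the bound $2t+1$ for $t$ faults. As in [6], these are necessary conditions for the replication of a seed that has an essential link into an output unit. They make no claim about other seeds or other forms of redundancy.
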